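\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e,times,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\zb}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\ShortHeadings{The Computational Curse of Dimensionality for Convex Neural Networks}{}
\firstpageno{1}

\begin{document}

\title{The Computational Curse of Dimensionality\\ for Convex Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
Networks with one hidden layer of rectified linear units and bounded variation norm can be learned to excess risk $\eps$ from $O(\eps^{-2})$ observations in any dimension $d$. For arbitrary inputs, however, known algorithms take time $\eps^{-\Theta(d)}$ as $\eps$ tends to zero. We show that the optimal exponent is of order $d/\log d$, assuming that worst-case lattice problems require exponential quantum time. The lower bound holds in every sufficiently large fixed dimension and for predictors of any form, already for uniform inputs and a target that depends on one projection. The matching algorithm is unconditional. It handles all input distributions and all convex Lipschitz losses, and it can trade running time for observations. The best rate achievable in polynomial time is therefore $n^{-\Theta((\log d)/d)}$, strictly between the rate $n^{-\Theta(1/d)}$ of kernel methods and the dimension-free statistical rate. The same exponent governs a single neuron, Barron's class, projection pursuit and functions of low-dimensional projections. For activations $(u)_+^\alpha$, it holds with $d$ replaced by $d/\alpha$.
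\end{abstract}

\section{Introduction}

Non-parametric regression in $\rb^d$ is expensive. To reach excess risk $\eps$ for a Lipschitz-continuous target, any method needs $\eps^{-\Theta(d)}$ observations \citep{stone}. Structural assumptions remove the dimension from this exponent, and they come in two kinds:
\begin{itemize}
\item[(a)] \emph{Known linear structure}, as in affine or additive models. The predictor lies in a small vector space given in advance, and convex optimization finds it quickly.
\item[(b)] \emph{Unknown directions}, as in neural networks $\sum_j \eta_j (w_j^\top x+b_j)_+$, projection pursuit $\sum_j f_j(w_j^\top x)$, or functions $F(W^\top x)$ of a few projections. The directions have to be learned from the data.
\end{itemize}

\citet{bach} proved that one estimator, the convex neural network of \citet{bengio}, adapts statistically to all of these models. Computing it requires a non-convex search for each new unit, and the relaxations of this search proposed in that paper fall back to rates $n^{-O(1/d)}$. Whether a polynomial-time method can avoid a sample complexity exponential in $d$ was left open.

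Later hardness results exclude running times that are jointly polynomial in $d$ and $1/\eps$ (see Section~\ref{sec:related}). They let $d$ grow with $1/\eps$, so they say nothing about the rate of convergence in a given dimension. They are compatible with a running time $C(d)\,\eps^{-3}$, and also with $\eps^{-\Theta(d)}$ being unavoidable. We thus ask: \textbf{How much of the curse of dimensionality remains when computation is counted?} Under a standard type of assumption on lattices, the answer is that all of it remains except for a factor $\log d$ in the exponent.

Our contributions are as follows, and are summarized in Table~\ref{tab:summary}.
\begin{itemize}
\item[--] In Section~\ref{sec:setup}, we define the computational exponent of a class of predictors. Theorem~\ref{thm:main} gives its value up to universal constants, for all activations $(u)_+^\alpha$ with $\alpha\geqslant1$.
\item[--] In Section~\ref{sec:lower}, we prove the lower bound. We show that a fast learning algorithm in \emph{one fixed} dimension $d$ would find short vectors in \emph{every} lattice of \emph{every} dimension. The reduction moves along a chain of random sublattices, and each step is a regression problem with one hidden direction.
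\item[--] In Section~\ref{sec:upper}, we give a conditional gradient algorithm that attains the bound. It never searches for a neuron, and instead exploits additive relations between the observed inputs. For rectified linear units it uses $(d/\eps)^{O(K)}$ observations and time $(d/\eps)^{O(K+d/\log K)}$, where $K\geqslant2$ is a free parameter.
\end{itemize}

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|ll|c|c|}
\hline
Model & & Observations & Optimal time \\
\hline
Affine & $w^\top x+b$ & $2$ & $O(1)$ \\
Additive & $\sum_j f_j(x_j)$ & $4$ & $O(1)$ \\
\hline
One neuron & $\eta\,(w^\top x+b)_+$ & $2$ & $\Theta(d/\log d)$ \\
Neural network & $\sum_j\eta_j(w_j^\top x+b_j)_+$ & $2$ & $\Theta(d/\log d)$ \\
Projection pursuit & $\sum_j f_j(w_j^\top x)$ & $4$ & $\Theta(d/\log d)$ \\
Subspace of dimension $s\leqslant\sqrt d$ & $F(W^\top x)$ & $s+3$ & $\Theta(d/\log d)$ \\
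\hline
Lipschitz-continuous & $f(x)$ & $d+3$ & $\Theta(d)$ \\
\hline
\end{tabular}
\end{center}
\caption{Exponents of $1/\eps$ for competing with the best norm-bounded predictor in each model. The first numerical column gives the upper bounds of \citet{bach}, up to logarithmic factors. The four middle entries of the last column are new, and their lower bounds use Assumption~(L). The other three are classical.}
\label{tab:summary}
\end{table}

\section{Computational exponents of convex neural networks}
\label{sec:setup}

Inputs belong to the unit Euclidean ball $\X\subset\rb^d$, and $\alpha\geqslant1$ is an integer. We write $\zb_Q$ for the integers modulo $Q$. The letters $c$ and $C$ denote positive universal constants whose values may change, unless a dependence is indicated.

\subsection{Function classes}

\paragraph{Networks.} For $v=(w,b)$ on the unit sphere of $\rb^{d+1}$, let $\varphi_v(x)=(w^\top x+b)_+^\alpha$, so that $|\varphi_v|\leqslant2^{\alpha/2}$ on $\X$. The variation norm $\gamma_1(f)$ is the smallest total variation of a signed measure $\mu$ such that $f=\int\varphi_v\,d\mu(v)$ on $\X$. We write $\F_1^1$ for its unit ball, and $\Nc=\{\eta\varphi_v:|\eta|\leqslant1\}\subset\F_1^1$ for the set of single neurons.

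\paragraph{Functions of projections.} Let $1\leqslant s\leqslant d$. Consider the functions $x\mapsto F(W^\top x)$, where the columns of $W\in\rb^{d\times s}$ have Euclidean norm at most one, and all weak partial derivatives of $F:[-1,1]^s\to\rb$ of orders $0,\dots,\alpha$ are bounded by one. We denote by $\M_{s,\alpha}$ their closed convex hull for the uniform norm. These sets increase with $s$, and $\F_1^1\subset2^\alpha\alpha!\,\M_{1,\alpha}$. Up to scaling, $\M_{1,1}$ contains all Lipschitz-continuous projection pursuit models.

\paragraph{Cosines.} Our hard instances use the set $\Kc$ of functions
\[
x\mapsto\eta\cos(2\pi\omega^\top x),\qquad \omega\in\zb^d,\quad 0\leqslant\eta\leqslant c_\alpha(1+2\pi\|\omega\|_2)^{-\alpha-1}.
\]
The constant $c_\alpha\in(0,1]$ depends only on $\alpha$. It is chosen in Appendix~\ref{app:cos} so that $\Kc\subset\F_1^1\cap\M_{1,\alpha}$.

\subsection{Learning with a time budget}

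We observe i.i.d.\ copies of a pair $(x,y)$, and the risk of a predictor is $J(f)=\E\,\ell(y,f(x))$. An algorithm \emph{learns a class $\Cc$ to accuracy $\eps$} if its output $\hat f$ satisfies
\[
\E J(\hat f)\leqslant\inf_{f\in\Cc}J(f)+\eps .
\]
The predictor $\hat f$ need not belong to $\Cc$. Algorithms are randomized and read the binary expansions of the observations. Their running time covers training and the computation of one prediction, so it also bounds the number of observations.

The \emph{computational exponent} $\tau(\Cc)$ is the infimum of all $\tau$ such that one algorithm learns $\Cc$ in time $O(\eps^{-\tau})$ as $\eps\to0$, for the square loss and every distribution on $\X\times[-1,1]$. The algorithm and the constant in $O(\cdot)$ may depend on $d$ and $\Cc$ in any way.

\subsection{Main result}

If $\mathrm{P}=\mathrm{NP}$, the search for a new unit can be done in polynomial time, so a lower bound needs an assumption. For a full-rank lattice $L\subset\rb^N$, let $\lambda_k(L)$ be the smallest radius of a centered ball containing $k$ linearly independent vectors of $L$. The \emph{shortest independent vectors problem} (SIVP) with factor $\gamma$ is the following: given a rational basis of $L$, find $N$ linearly independent vectors of $L$ with norm at most $\gamma\lambda_N(L)$.

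\paragraph{Assumption (L).} \emph{There is a constant $c_0>0$ such that no quantum algorithm solves all instances of SIVP with factor $N\log N$, with probability $2/3$, in time $2^{c_0N}$ times a polynomial in the input length.}

\medskip
This is a worst-case assumption that does not involve learning. All known algorithms for polynomial factors take time $2^{\Omega(N)}$; see \citet{gao} for recent constants. The constants in our lower bounds depend on $c_0$.

\begin{theorem}[Computational exponent]
\label{thm:main}
There are constants $c,C,D_0>0$ such that the following holds whenever $D=d/\alpha\geqslant D_0$.
\begin{itemize}
\item[(i)] If $\Cc$ contains $\Nc$ or $\Kc$, and Assumption (L) holds, then $\tau(\Cc)\geqslant c\,D/\log D$.
\item[(ii)] If $\Cc\subset\delta\M_{s,\alpha}$ for some $\delta>0$ and $s\leqslant\sqrt{\alpha d}$, then $\tau(\Cc)\leqslant C\,D/\log D$.
\end{itemize}
In particular, under Assumption (L), the exponents of $\Nc$, $\F_1^1$ and $\M_{s,\alpha}$ for $s\leqslant\sqrt{\alpha d}$ are all $\Theta(D/\log D)$.
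\end{theorem}

Several consequences are worth spelling out for $\alpha=1$.
\begin{itemize}
\item[--] \emph{Rates in polynomial time}: a method with running time $O(n^b)$ and excess risk $O(n^{-\rho})$ has exponent at most $b/\rho$, so $\rho=O(b(\log d)/d)$. No polynomial-time method has a dimension-free rate, which excludes the estimators sought in \citet[Section 5.5]{bach}. Conversely, by (ii), the rate $n^{-\Omega((\log d)/d)}$ is reached in time $O(n)$.
\item[--] \emph{Comparison with kernels}: methods based on a fixed linear space need dimension $\eps^{-\Omega(d)}$ \citep[Theorem 6]{barron}. Exploiting hidden directions thus improves the exponent by an unbounded factor, but only by a logarithmic one.
\item[--] \emph{Source of the difficulty}: up to constants in the exponent, competing with one neuron costs as much as competing with all Lipschitz-continuous functions of $\sqrt d$ projections.
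\item[--] \emph{Barron's class}: the real functions $\int e^{\ii\omega^\top x}d\nu(\omega)$ with $\int(1+\|\omega\|_2)\,d|\nu|(\omega)\leqslant1$ form a class between $\Kc$ and $\M_{1,1}$. Its exponent is therefore also $\Theta(d/\log d)$.
\end{itemize}

\subsection{Related work}
\label{sec:related}

\paragraph{Hardness in growing dimension.} Cryptographic lower bounds for shallow networks were obtained by \citet{klivans}, \citet{livni} and \citet{daniely}. For Gaussian inputs, \citet{song} and \citet{li} reduce lattice problems to learning periodic ridge functions, and \citet{dkr} treat a single neuron. In all of these, the input dimension tends to infinity. One may lower it with the modulus-dimension trade-off of \citet{blprs}. But a lattice of dimension $N$ is then encoded in a group of size $2^{\Omega(N\log N)}$, which yields an exponent of order $d/\log N$, and this vanishes when $d$ is fixed. Our reduction uses a group of size $2^{O(N\log D)}$. Lower bounds parameterized by $d$ are known for exact training \citep{froese}, but they do not apply to predictors of arbitrary form.

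\paragraph{Lattice reductions.} The alternation between decoding and Gaussian sampling, including the quantum step, is due to \citet{regev}. Reductions for general finite abelian groups appear in \citet{gama}, towers of lattices in \citet{adrs}, random sublattices in \citet{khot}, and exponential-time reductions in \citet{beyond}. The closest result in spirit is that of \citet{bsv}, who explain a logarithmic saving in algorithms for average-case $k$-SUM by the exponential hardness of lattice problems. What is new here is a reduction with an exponentially weak signal, which allows both a fixed input dimension and a small group.

\paragraph{Algorithms.} For arbitrary inputs, \citet{goel} learn norm-bounded networks in time polynomial in $d$ and exponential in $1/\eps$, which is preferable at coarse accuracy. Fully polynomial algorithms exist for positive bias-free networks with Gaussian inputs \citep{zheng,ddwz}. Our upper bound uses the elimination technique of \citet{bkw}, which \citet{kmv} combined with boosting to learn parities under any distribution. A recent preprint on compositions of halfspaces also draws on this technique \citep{halfspaces}. We take the reuse of observations from \citet{lyubashevsky}, and the conversion of a test into a predictor from \citet{vadhan} and \citet{kothari}. We know of no earlier algorithm with exponent $o(d)$ for the classes considered here.

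\section{Lower bounds in fixed dimension}
\label{sec:lower}

Let $\mathcal P$ be the family of distributions for which $x$ is uniform on $\X$, $y\in\{-1,1\}$, and the regression function $f_\ast(x)=\E[y|x]$ belongs to $\Kc$. Throughout this section the loss is the square loss.

\begin{proposition}[Learning finds short vectors]
\label{prop:lower}
There are universal constants $c_1,C_1>0$ with the following property. Fix $d$ and $\alpha$ with $D=d/\alpha\geqslant2$. Suppose that an algorithm learns $\Nc$ in time $O(\eps^{-\tau})$ on all distributions in $\mathcal P$, where $\tau\geqslant0$ and
\[
\vartheta:=(1+\tau)\frac{\log D}{D}\leqslant c_1 .
\]
Then a quantum algorithm solves SIVP with factor $5\lceil D\rceil N$ in time $2^{C_1\vartheta N}$ times a polynomial in the input length.
\end{proposition}

This implies part (i) of Theorem~\ref{thm:main}. On $\mathcal P$, the function $f_\ast$ minimizes the risk, so an algorithm that learns $\Kc$ also learns $\Nc$. We have $5\lceil D\rceil N\leqslant N\log N$ for large $N$, and lattices of bounded dimension can be handled exactly in polynomial time. Assumption (L) thus forces $\vartheta\geqslant\min\{c_1,c_0/C_1\}$, which gives $\tau\geqslant cD/\log D$ for large $D$.

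In the rest of the section, $d$, $\alpha$ and the learning algorithm are fixed, and the word ``large'' refers to thresholds that may depend on them.

\subsection{From learning to hidden frequencies}

Let $Q$ be a large prime and $Z=Q^\alpha$. In the \emph{hidden frequency problem}, the unknowns are $\omega_\ast\in\zb_Q^d$ and $\beta\in[1/Z,1]$. For any shift $\omega_0\in\zb_Q^d$ of our choice, an oracle returns an independent pair $(z,y)\in\zb_Q^d\times\{-1,1\}$ such that
\begin{equation}
\label{eq:oracle}
z\mbox{ is uniform},\qquad \E[y|z]=\beta\cos\big(2\pi(\omega_\ast-\omega_0)^\top z/Q\big).
\end{equation}

\begin{lemma}[Recovering a frequency]
\label{lem:freq}
Using the learning algorithm of Prop.~\ref{prop:lower}, one can find $\omega_\ast$ with probability at least $9/10$ in time $Z^{C(1+\tau)}$, for every large prime $Q$.
\end{lemma}

\begin{proof}
We run one test for each coordinate $l\in\{1,\dots,d\}$ and each shift $\omega_0$ whose $l$-th entry is arbitrary and whose other entries lie in $\{0,\lfloor Q/3\rfloor,\lfloor 2Q/3\rfloor\}$. There are $dQ3^{d-1}$ tests. In each of them, observations are generated as follows.
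\begin{enumerate}
\item Draw $(z,y)$ from the oracle, and replace $z_l$ by a fresh uniform element of $\zb_Q$.
\item Let $\bar x=z/Q+\nu$ modulo one, so that $\bar x\in[0,1)^d$. Here $\nu$ has independent coordinates with the Fej\'er density $t\mapsto\sum_{|k|<Q/2}\big(1-\frac{2|k|}{Q+1}\big)e^{2\pi\ii kt}$ on $[0,1)$.
\item Subtract from $\bar x$ a uniform element of $\{0,1\}^d$ to get $x$. If $x\notin\X$, start again.
\item With probability $1-Z^{-3}$, replace $y$ by a uniform sign.
\end{enumerate}
A \emph{trial} runs the learning algorithm on such observations with $\eps=Z^{-19}$, stopping it at its time bound. It clips the predictor to $[-1,1]$, which cannot increase the risk, and returns $y\hat f(x)$ for a fresh observation. A test accepts if the average of $Z^{39}$ independent trials exceeds $Z^{-19}/2$.

\emph{Wrong guesses.} If $(\omega_0)_l\neq(\omega_\ast)_l$, averaging Eq.~(\ref{eq:oracle}) over the discarded coordinate shows that $\E[y|x]=0$. A trial then has mean zero.

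\emph{Right guesses.} For each $l$, one of the shifts is such that $\omega_\ast-\omega_0$ has a representative $\omega\in\zb^d$ with $\omega_l=0$ and $\|\omega\|_\infty\leqslant Q/4$. For this shift, Step 1 does not change the law of $(z,y)$. Let $\phi(k)=\prod_j\big(1-\frac{2|k_j|}{Q+1}\big)_+$ be the Fourier coefficients of $\nu$. They vanish outside the box $\|k\|_\infty<Q/2$, in which congruence modulo $Q$ is equality. After Step 2 we therefore have, for all $k\in\zb^d$,
\[
\E\,e^{-2\pi\ii k^\top\bar x}=1_{k=0},\qquad
\E\big[y\,e^{-2\pi\ii k^\top\bar x}\big]=\frac{\beta\phi(\omega)}2\big(1_{k=\omega}+1_{k=-\omega}\big).
\]
So $\bar x$ is uniform and $\E[y|\bar x]=\beta\phi(\omega)\cos(2\pi\omega^\top\bar x)$, with $\phi(\omega)\geqslant2^{-d}$. After Step 4, $x$ is uniform on $\X$ and
\[
f_\ast(x)=\eta\cos(2\pi\omega^\top x),\qquad 2^{-d}Z^{-4}\leqslant\eta\leqslant Z^{-3}.
\]
Since $3\alpha>\alpha+1$, we have $f_\ast\in\Kc$ for large $Q$, so the distribution belongs to $\mathcal P$.

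The quantity $\E\cos^2(2\pi\omega^\top x)$ is positive and tends to $1/2$ as $\|\omega\|_2\to\infty$. It is thus bounded below on $\zb^d$, and $\E f_\ast(x)^2\geqslant Z^{-9}$ for large $Q$. Because $\gamma_1(f_\ast)\leqslant1$, some unit has a correlation $\sigma=\E[f_\ast(x)\varphi_v(x)]$ with $|\sigma|\geqslant Z^{-9}$. The neuron $2^{-\alpha}\sigma\varphi_v\in\Nc$ has risk at most $1-2^{-\alpha}\sigma^2\leqslant1-3Z^{-19}$. Hence
\[
1-2\,\E[y\hat f(x)]\leqslant\E J(\hat f)\leqslant1-2Z^{-19},
\]
and a trial has mean at least $Z^{-19}$.

By Hoeffding's inequality, each test of either kind errs with probability at most $e^{-Z/8}$. If none errs, then for every $l$ some test accepts, and every accepting test has $(\omega_0)_l=(\omega_\ast)_l$. This determines $\omega_\ast$.

All factors that depend only on $d$, $\alpha$ and the algorithm are at most $Z$ for large $Q$. Steps 2 and 3 are done by rejection sampling, in time polynomial in $Z$ and in the number of bits read. Cutting off the rejection loops and the precision at a fixed power of $Z$ adds an error exponentially small in $Z$. The total time is $Z^{C(1+\tau)}$.
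\end{proof}

\subsection{Tools from lattice theory}

The dual of $L$ is $L^\ast=\{u:u^\top\xi\in\zb\mbox{ for all }\xi\in L\}$. The discrete Gaussian $\mathcal D_{L,r}$ gives each $\xi\in L$ a probability proportional to $e^{-\pi\|\xi\|_2^2/r^2}$. For $\delta<\lambda_1(\Lambda)/2$, a \emph{$\delta$-decoder} for a lattice $\Lambda$ maps $t=u+e$ to $u$ whenever $u\in\Lambda$ and $\|e\|_2\leqslant\delta$. We use four published facts.
\begin{itemize}
\item[(F1)] In polynomial time, one can approximate $\lambda_1(\Lambda)$ within a factor $2^N$, and decode $\Lambda$ up to distance $2^{-N}\lambda_1(\Lambda)$ \citep{lll,babai}.
\item[(F2)] Given a basis of $\Lambda$, a number $\delta<\lambda_1(\Lambda)/2$ and access to a $\delta$-decoder for $\Lambda$, a polynomial-time quantum algorithm samples from $\mathcal D_{\Lambda^\ast,r}$ with $r=\sqrt{N/2}/\delta$. The error in total variation is at most $2^{-c_2N}$ for large $N$, where $c_2>0$ is universal \citep[Lemma 3.14 and its proof]{regev}.
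\item[(F3)] If $r\geqslant\sqrt{2N}/\lambda_1(L^\ast)$, then with probability $1-2^{-\Omega(N)}$, $N^2$ independent draws from $\mathcal D_{L,r}$ span $\rb^N$ and all have norm at most $r\sqrt N$ \citep[Lemmas 2.5 and 2.11, Corollary 3.16]{regev}.
\item[(F4)] $\lambda_1(L^\ast)\lambda_N(L)\geqslant1$ \citep{banaszczyk}.
\end{itemize}

The next lemma shows that Gaussian samples turn a decoding instance into a hidden frequency problem. Let $H:\Lambda\to\zb_Q^d$ be a surjective homomorphism with kernel $\Lambda'$. Each $\xi\in(\Lambda')^\ast$ defines a character of $\Lambda/\Lambda'$. There is thus a unique $z(\xi)\in\zb_Q^d$, computable by linear algebra, such that
\begin{equation}
\label{eq:char}
u^\top\xi\equiv H(u)^\top z(\xi)/Q\pmod 1\qquad\mbox{for all }u\in\Lambda.
\end{equation}

\begin{lemma}[Simulating the oracle]
\label{lem:poisson}
Assume that $\lambda_1(\Lambda)\geqslant\mu$ and $r\mu\geqslant2\sqrt N$. Let $t=u+e$ with $u\in\Lambda$ and $\|e\|_2\leqslant\mu/2$. Draw $\xi$ from $\mathcal D_{(\Lambda')^\ast,r}$, and then a sign $y$ with mean $\cos\big(2\pi(t^\top\xi-\omega_0^\top z(\xi)/Q)\big)$. The law of $(z(\xi),y)$ is within $C\,4^{-N}$ in total variation of the law in Eq.~(\ref{eq:oracle}), with $\omega_\ast=H(u)$ and $\beta=e^{-\pi r^2\|e\|_2^2}$.
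\end{lemma}

The proof is a Poisson summation, given in Appendix~\ref{app:poisson}.

\subsection{From hidden frequencies to short vectors}

We now prove Prop.~\ref{prop:lower}. We pass to sparser and sparser sublattices of $L^\ast$ until decoding is easy, and then use the learning algorithm to climb back. Each step down multiplies the minimum distance by $2p$, where $p=\lceil D\rceil$, whereas each step up divides the decoding radius by only $p$. After $N$ steps, this gains the factor $2^N$ that (F1) lacks.

Let $L\subset\rb^N$ be the input lattice, with $N$ large. Choose a prime $Q$ with
\[
(10p)^{N/d}\leqslant Q\leqslant2\,(10p)^{N/d}.
\]
Then $Z=Q^\alpha$ satisfies
\begin{equation}
\label{eq:Z}
e^{\pi N/(2p^2)}\leqslant(10p)^{N/p}\leqslant Z,\qquad Z^{1+\tau}\leqslant2^{C\vartheta N}.
\end{equation}
By (F1), we can list $O(N)$ rational numbers, one of which satisfies $\lambda\leqslant\lambda_1(L^\ast)\leqslant2\lambda$. We run the procedure below for each of them, and keep the shortest linearly independent family of lattice vectors that is found. It is enough to analyze the correct value. Set
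\[
\mu_j=(2p)^j\lambda,\qquad\delta_j=p^{\,j-1}\lambda/3,\qquad j=0,\dots,N.
\]

\paragraph{A chain of sublattices.} Let $\Lambda_0=L^\ast$. Given $\Lambda_j$, let $H_j:\Lambda_j\to\zb_Q^d$ be a uniformly random homomorphism, and let $\Lambda_{j+1}$ be its kernel. Suppose that $\lambda_1(\Lambda_j)\geqslant\mu_j$. By comparing volumes, $\Lambda_j$ has at most $(4p+1)^N$ non-zero vectors of norm less than $2p\mu_j$. Since $Q>2p$, none of them lies in $Q\Lambda_j$, so each falls in the kernel with probability $Q^{-d}\leqslant(10p)^{-N}$. Hence $\lambda_1(\Lambda_{j+1})\geqslant\mu_{j+1}$, except with probability $2^{-N}$. Also, $H_j$ is surjective except with probability $Q^{d-N}$.

With probability $1-o(1)$, all the $H_j$ are therefore surjective and $\lambda_1(\Lambda_j)\geqslant\mu_j>2\delta_j$ for all $j\leqslant N$. We condition on this event. Because $Q^j\Lambda_0\subset\Lambda_j\subset\Lambda_0$, bases and coset representatives of polynomial length can be computed in polynomial time.

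\paragraph{Decoders from coset finders.} A \emph{coset finder} at level $j$ is a deterministic procedure that maps $t=u+e$ to $H_j(u)$, whenever $u\in\Lambda_j$ and $\|e\|_2\leqslant\delta_j$. Coset finders at levels $j,\dots,N-1$ give a $\delta_j$-decoder for $\Lambda_j$. Indeed, subtracting from $t$ a representative of the coset $H_j(u)$ gives an instance for $\Lambda_{j+1}$ with the same error $e$, and $\delta_j\leqslant\delta_{j+1}$. We continue down to $\Lambda_N$, where (F1) applies because $\delta_N\leqslant2^{-N}\mu_N$.

The decoders will only be called by the algorithm of (F2). The length of its queries is polynomial, however the decoder is implemented. There is thus a polynomial $b$ in the input length such that coset finders only need to be correct on vectors described by at most $b$ bits.

\paragraph{Building the coset finders.} We proceed from $j=N-1$ down to $j=0$. Assume that a $\delta_{j+1}$-decoder for $\Lambda_{j+1}$ is available. By (F2), it provides independent approximate samples from $\mathcal D_{\Lambda_{j+1}^\ast,r}$, with $r=\sqrt{N/2}/\delta_{j+1}$. We have $r\mu_j\geqslant3\sqrt{N/2}\geqslant2\sqrt N$. For $\|e\|_2\leqslant\delta_j$, Eq.~(\ref{eq:Z}) gives
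\[
\beta=e^{-\pi r^2\|e\|_2^2}\geqslant e^{-\pi N/(2p^2)}\geqslant1/Z .
\]
For a given $t$, Lemma~\ref{lem:poisson} thus simulates a hidden frequency oracle with $\omega_\ast=H_j(u)$, using one sample per call. We compute the cosine to precision $4^{-N}$. We then run the algorithm of Lemma~\ref{lem:freq}, which makes at most $2^{C\vartheta N}$ calls. It succeeds with probability at least
\[
9/10-2^{C\vartheta N}\big(2^{-c_2N}+C\,4^{-N}\big)\geqslant2/3,
\]
provided that $c_1$ is a small enough universal constant.

Take the most frequent answer among $C(b+N)$ independent repetitions. For each $t$, it is wrong with probability at most $2^{-b-N-1}$. The samples and the random bits do not depend on $t$, so we draw them once and store them. By a union bound over $t$, the resulting deterministic procedure is a correct coset finder, except with probability $2^{-N}$.

\paragraph{Output and running time.} With probability $1-o(1)$, we end with a $\delta_0$-decoder for $L^\ast$. By (F2), it yields samples from $\mathcal D_{L,r_0}$, with $r_0=3p\sqrt{N/2}/\lambda\geqslant\sqrt{2N}/\lambda_1(L^\ast)$. By (F3) and (F4), $N^2$ such samples contain $N$ linearly independent vectors of norm at most
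\[
r_0\sqrt N\leqslant\frac{3\sqrt2\,pN}{\lambda_1(L^\ast)}\leqslant5pN\lambda_N(L).
\]

A coset finder reads only its stored data, and never calls the sampler. Costs therefore add over the levels instead of multiplying. Up to polynomial factors in the input length, each decoder runs in time $2^{C\vartheta N}$, also as a reversible circuit after increasing $C$, and each level needs $2^{C\vartheta N}$ samples. This proves Prop.~\ref{prop:lower}.

\section{A conditional gradient algorithm with the optimal exponent}
\label{sec:upper}

In this section, $u\mapsto\ell(y,u)$ is convex and $1$-Lipschitz-continuous, and $\E|\ell(y,0)|$ is finite. The distribution of $(x,y)$ is otherwise arbitrary. We count an evaluation of the loss or an elementary random draw as one operation. Carrying these out with a logarithmic number of bits has a negligible effect on the risk.

\begin{proposition}[Trading observations for time]
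\label{prop:upper}
Let $\eps\in(0,1)$, $1\leqslant s\leqslant d$ and $\Gamma=2d\,\eps^{-1/\alpha}$. For every power of two $K\geqslant2$, there is an algorithm that learns $\M_{s,\alpha}$ to accuracy $4\eps$ with
\[
\Gamma^{\,C(s+\alpha)K}\ \mbox{ observations, in time }\ \Gamma^{\,C\left((s+\alpha)K+d/\log_2K\right)} .
\]
\end{proposition}

To learn $\delta\M_{s,\alpha}$, apply this to the loss $\ell(y,\delta u)/\delta$. For the square loss with $|y|\leqslant1$, apply it to a quarter of the Huber loss that equals $(u-y)^2$ for $|u-y|\leqslant2$, and clip the output to $[-1,1]$. The Huber loss of any prediction lies between the square loss of its clipped version and its own square loss, so the guarantee carries over.

Part (ii) of Theorem~\ref{thm:main} follows by taking $K\in(D^{1/4},2D^{1/4}]$. Since $s+\alpha\leqslant2\alpha\sqrt D$, the exponent of $1/\eps$ is at most $C(4D^{3/4}+4D/\log_2D)=O(D/\log D)$. Three further points deserve mention for $\alpha=1$.
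\begin{itemize}
\item[--] \emph{Adaptivity}: one run with $s=\lfloor\sqrt d\rfloor$ competes with the first six models of Table~\ref{tab:summary} at once, without knowing which is relevant.
\item[--] \emph{Polynomial sample complexity}: for every $c>0$, a large constant $K$ gives time $(d/\eps)^{cd+O(1)}$ with a number of observations polynomial in $d/\eps$. The degree of the polynomial depends only on $c$ and $s$.
\item[--] \emph{Larger subspaces}: taking $K$ of order $\sqrt{d/s}$ gives the exponent $O(d/\log(2d/s))$ for all $s\leqslant d$. At $s=d$, this is the classical order $d$.
\end{itemize}

We use the following parameters. Let $M$ be the smallest power of two with $M\geqslant2d^2\eps^{-1/\alpha}$, and set
\[
Q=2M^2+1,\qquad\theta=Q^{-2(s+\alpha)},\qquad a=\log_2K,\qquad B=Q^{\lceil d/a\rceil},\qquad m=d\,\theta^{-11K}.
\]
Then $8d^4<Q\leqslant\Gamma^6$, $Q^{-\alpha}\leqslant\eps$ and $\theta\leqslant1/24$. Here $Q$ need not be prime.

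\subsection{From ridge functions to characters}

Let $z(x)\in\zb^d$ be $Mx$ with each coordinate rounded towards zero; we also view it as an element of $\zb_Q^d$. A \emph{character} is a function $\chi(z)=e^{2\pi\ii\omega^\top z/Q}$ with $\omega\in\zb_Q^d$. Let $\Pi$ be the set of monomials in $x$ of degree less than $\alpha$, so that $|\Pi|\leqslant(2d)^\alpha$. For rectified linear units, $\Pi=\{1\}$.

\begin{lemma}[Correlation with a character]
\label{lem:char}
For any random pair $(x,g)\in\X\times[-1,1]$ and any $f\in\M_{s,\alpha}$,
\[
\E[g f(x)]\leqslant\eps+Q^{s+\alpha}\max_{\psi\in\Pi}\max_\chi\big|\E[g\,\psi(x)\chi(z(x))]\big| .
\]
\end{lemma}

\begin{proof}
It is enough to treat $f(x)=F(W^\top x)$. Let $A$ be $MW$ rounded towards zero, and let $u_0=A^\top z(x)/M^2$. Rounding towards zero does not increase norms, so $u_0\in[-1,1]^s$. Each coordinate of $W^\top x-u_0$ is at most $2\sqrt d/M$ in absolute value, so its $\ell_1$-norm is at most $\eps^{1/\alpha}$. By Taylor's formula, $f(x)$ is within $\eps$ of
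\[
\sum_{|\nu|<\alpha}\frac{\partial^\nu F(u_0)}{\nu!}(W^\top x-u_0)^\nu=\sum_{\psi\in\Pi}\psi(x)\,G_\psi\big(A^\top z(x)\big).
\]
The coefficients $G_\psi$ are defined on $\{-M^2,\dots,M^2\}^s$, which we identify with $\zb_Q^s$. They are bounded by $\sum_{k<\alpha}(s(\sqrt d+1))^k/k!\leqslant(2d^2)^\alpha$. By Parseval's identity and the Cauchy-Schwarz inequality, the Fourier coefficients of each $G_\psi$ have $\ell_1$-norm at most $(2d^2)^\alpha Q^{s/2}$. A character of $\zb_Q^s$ evaluated at $A^\top z$ is a character of $z$. We conclude using $|\Pi|(2d^2)^\alpha\leqslant Q^\alpha$.
\end{proof}

\subsection{Detecting a character by pairing}

There are $Q^d$ characters. The following procedure detects whether one of them is correlated with the labels, without finding it.

Split the $d$ coordinates into $a$ blocks of size at most $\lceil d/a\rceil$. Start from a list of $P$ items $(z,\sigma)\in\zb_Q^d\times\{-1,1\}$. In round $j=1,\dots,a$, sort the items into at most $B$ buckets according to the $j$-th block of $z$. Order each bucket at random and pair consecutive items, dropping the last one if their number is odd. Replace each pair $(z,\sigma),(z',\sigma')$ by $(z-z',\sigma\sigma')$.

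After $a$ rounds, every surviving item has $z=0$ and comes from $K$ distinct entries of the initial list. Let $S\in[-1,1]$ be $K/P$ times the sum of the surviving signs.

\begin{lemma}[Pairing]
\label{lem:pair}
Let $\chi$ be a character, and let $S_0$ be the average of $\sigma\chi(z)$ over the initial list, which may be random. Then $\E S\geqslant|\E S_0|^K-aKB/P$.
\end{lemma}

\begin{proof}
Call $\sigma\chi(z)$ the value of an item. Let $S_j$ be $2^j/P$ times the sum of the values after round $j$, so that $S_a=S$. Pairing items with values $\zeta$ and $\zeta'$ gives the value $\zeta\overline{\zeta'}$. A bucket with $k\geqslant2$ items whose values sum to $\Sigma$ therefore contributes, in expectation,
\[
\frac{\lfloor k/2\rfloor}{k(k-1)}\big(|\Sigma|^2-k\big)\geqslant\frac{|\Sigma|^2}{2k}-1,
\]
because $\lfloor k/2\rfloor/(k-1)\in[1/2,1]$. The lower bound also holds for $k=1$. Before round $j$, the bucket sizes sum to at most $P/2^{j-1}$. The Cauchy-Schwarz inequality then shows that the conditional expectation of $S_j$ is real and at least $|S_{j-1}|^2-2^jB/P$. Hence $\E S_j\geqslant|\E S_{j-1}|^2-2^jB/P$. Since $(u-t)_+^2\geqslant u^2-2t$ for $u\in[0,1]$ and $t\geqslant0$, induction gives $\E S_j\geqslant|\E S_0|^{2^j}-j2^jB/P$.
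\end{proof}

\subsection{Reusing a small sample}

The list must be longer than $B$, which can be far more than the number of observations. We therefore fill it with random sums of observations.

\begin{lemma}[A test with few observations]
\label{lem:test}
There is a randomized test on $m$ items $(z_i,\sigma_i)\in\zb_Q^d\times\{-1,1\}$, running in time $(dB\theta^{-K})^C$, with two properties.
\begin{itemize}
\item[(i)] For any $z_1,\dots,z_m$, if the $\sigma_i$ are independent uniform signs, it accepts with probability at most $\theta$.
\item[(ii)] If the items are i.i.d.\ and $|\E[\sigma\chi(z)]|\geqslant2\theta$ for some character $\chi$, it accepts with probability at least $1-\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be the smallest positive integer with $\theta^{-qK}\geqslant B$, and set $\kappa=\theta^{qK}$ and $P=\kappa^{-4}$. Then $q\leqslant d$, $\kappa\leqslant\theta^2$ and $B\leqslant\kappa^{-1}\leqslant B\theta^{-K}$. Also $aK\leqslant\kappa^{-1}$, so $aKB/P\leqslant\kappa^2$.

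Build $P$ items $(z_{i_1}+\dots+z_{i_q},\,\sigma_{i_1}\cdots\sigma_{i_q})$, with all indices independent and uniform in $\{1,\dots,m\}$, and compute $S$. Repeat this $\kappa^{-3}$ times, and accept if the average of the results is at least $\kappa/2$. The running time is as claimed.

Let $U$ be the expectation of $S$ given the $m$ items. By Chebyshev's inequality, the average is within $\kappa/4$ of $U$, except with probability $16\kappa$. By Lemma~\ref{lem:pair}, for every $\chi$,
\begin{equation}
\label{eq:U}
U\geqslant\Big|\frac1m\sum_{i=1}^m\sigma_i\chi(z_i)\Big|^{qK}-\kappa^2 .
\end{equation}
In case (ii), the empirical mean has modulus at least $\theta$, except with probability $1/(m\theta^2)\leqslant\theta^2$. Then $U\geqslant\kappa-\kappa^2\geqslant3\kappa/4$. The test thus rejects with probability at most $17\theta^2\leqslant\theta$.

In case (i), note that the pairings do not depend on the signs. A surviving sign is a product of $qK$ of the $\sigma_i$, and it has mean zero unless every index occurs an even number of times. For $K$ fixed entries of the list, this happens with probability at most $(qK/m)^{qK/2}$, by a union bound over the perfect matchings of the $qK$ indices. A second union bound over the entries, together with $qK/m\leqslant\theta^{10K}$, gives
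\[
\E U\leqslant P^K(qK/m)^{qK/2}\leqslant\big(\theta^{-8K}\theta^{10K}\big)^{qK/2}=\kappa^K\leqslant\kappa^2 .
\]
By Eq.~(\ref{eq:U}), $U+\kappa^2$ is non-negative. Markov's inequality shows that $U\geqslant\kappa/4$ has probability at most $8\kappa$. The test thus accepts with probability at most $24\kappa\leqslant\theta$.
\end{proof}

\subsection{Replacing the Frank-Wolfe step}

A conditional gradient step looks for the element of $\M_{s,\alpha}$ that is most correlated with the negative gradient. We build a function outside the class that does as well on average.

\begin{lemma}[Improper Frank-Wolfe step]
\label{lem:fw}
From $m$ i.i.d.\ copies of $(x,g)\in\X\times[-1,1]$, one can build a random function $\bar f$, bounded by $\Delta=Q^\alpha m$, such that
\[
\E[g\bar f(x)]\geqslant\sup_{f\in\M_{s,\alpha}}\E[gf(x)]-2\eps .
\]
The expectation on the left is over $\bar f$ and an independent pair $(x,g)$. Evaluating $\bar f$ takes $2|\Pi|$ runs of the test.
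\end{lemma}

\begin{proof}
Fix $\psi\in\Pi$. Turn each observation into an item $(z(x_i),\sigma_i)$, where $\sigma_i$ is a random sign with mean $g_i\psi(x_i)$. Draw $I$ uniformly in $\{1,\dots,m\}$, replace the signs in positions after $I$ by independent uniform signs, and fix the random bits of the test. Let $\Phi(x,\sigma)\in\{0,1\}$ be the outcome of the test when the $I$-th item is replaced by $(z(x),\sigma)$. Define
\[
h_\psi(x)=\tfrac12\big(\Phi(x,1)-\Phi(x,-1)\big).
\]

Let $p_{\psi,i}$ be the acceptance probability when the first $i$ signs are genuine and the others are uniform. For $\sigma\in\{-1,1\}$ we have $\sigma h_\psi(x)=\Phi(x,\sigma)-\frac12(\Phi(x,1)+\Phi(x,-1))$. Taking expectations with a fresh observation in position $I$ gives
\[
\E[g\,\psi(x)h_\psi(x)]=\frac1m\sum_{i=1}^m(p_{\psi,i}-p_{\psi,i-1})=\frac{p_{\psi,m}-p_{\psi,0}}m .
\]
Set $\bar f=m\sum_{\psi\in\Pi}\psi\,h_\psi$, which is bounded by $\Delta$. By Lemma~\ref{lem:test}(i),
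\[
\E[g\bar f(x)]\geqslant\sum_{\psi\in\Pi}p_{\psi,m}-Q^\alpha\theta .
\]

If $|\E[g\psi(x)\chi(z(x))]|\geqslant2\theta$ for some $\psi$ and $\chi$, the sum is at least $1-\theta$, while the supremum in the statement is at most one. Otherwise the sum is non-negative, while the supremum is at most $\eps+2\theta Q^{s+\alpha}$ by Lemma~\ref{lem:char}. In both cases the gap is at most $\eps+3\theta Q^{s+\alpha}=\eps+3Q^{-s-\alpha}\leqslant2\eps$.
\end{proof}

\subsection{Convergence}

We can now prove Prop.~\ref{prop:upper}, following the usual analysis of conditional gradient with inexact steps \citep{jaggi}. The smoothed loss $\ell_\eps(y,u)=\frac1{2\eps}\int_{-\eps}^\eps\ell(y,u+t)\,dt$ is convex and within $\eps/2$ of $\ell$. Its derivative $(\ell(y,u+\eps)-\ell(y,u-\eps))/(2\eps)$ lies in $[-1,1]$ and is $(1/\eps)$-Lipschitz-continuous. Let $J_\eps$ be the corresponding risk.

Start from $f_0=0$. At step $t$, apply Lemma~\ref{lem:fw} to $m$ fresh observations with $g=-\ell_\eps'(y,f_t(x))$ to obtain $\bar f_t$, and set
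\[
f_{t+1}=(1-\rho_t)f_t+\rho_t\bar f_t,\qquad\rho_t=\frac2{t+2}.
\]
All iterates are bounded by $\Delta$. Given $f_t$ and $\bar f_t$, smoothness yields
\[
J_\eps(f_{t+1})\leqslant J_\eps(f_t)-\rho_t\,\E\big[g\,(\bar f_t(x)-f_t(x))\big]+2\rho_t^2\Delta^2/\eps .
\]
Fix $f\in\M_{s,\alpha}$ and let $e_t=\E J_\eps(f_t)-J_\eps(f)$. By convexity, $\E[g\,(f(x)-f_t(x))]\geqslant J_\eps(f_t)-J_\eps(f)$. Averaging over $\bar f_t$ with Lemma~\ref{lem:fw}, and then over $f_t$, we get
\[
e_{t+1}\leqslant(1-\rho_t)e_t+2\eps\rho_t+2\rho_t^2\Delta^2/\eps .
\]
By induction, $e_t\leqslant2\eps+8\Delta^2/(\eps(t+2))$ for $t\geqslant1$. After $T=\lceil8\Delta^2/\eps^2\rceil$ steps, $e_T\leqslant3\eps$, and hence $\E J(f_T)\leqslant J(f)+4\eps$.

The algorithm uses $mT=Q^{O((s+\alpha)K)}$ observations. Training and one prediction take $O(mT^2|\Pi|)$ runs of the test, each of which costs $Q^{O((s+\alpha)K+d/a)}$. Since $Q\leqslant\Gamma^6$, the proof is complete.

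\section{Conclusion}

Under Assumption (L), we have determined the computational exponent of convex neural networks up to constant factors. Their statistical adaptivity to unknown directions cannot be had in polynomial time, even in fixed dimension with uniform inputs. What survives is a factor $\log d$ over kernel methods in the exponent, and a single algorithm obtains it for networks, projection pursuit and low-dimensional subspaces. That algorithm settles the order of the exponent, but its constants are far too large for practical use.

Several questions remain open. We have shown that the running time in Prop.~\ref{prop:upper} is optimal only when $K$ is a suitable power of $D$, and we do not know whether fewer observations must cost more time. For $\alpha=1$, our two bounds do not match when $s$ is $d^{1-o(1)}$ but $o(d)$. The algorithm does not cover threshold units ($\alpha=0$) with arbitrary real inputs, because rounding can change their values. Finally, our hard instances have noisy labels, and the exponent for exact labels may be smaller.

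\appendix

\section{Variation norm of a cosine}
\label{app:cos}

Write $2\pi\omega=\Omega w$ with $\|w\|_2=1$ and $\Omega\geqslant0$, and let $F(t)=\cos(\Omega t)$. For $t\in[-1,1]$, Taylor's formula gives
\[
F(t)=\sum_{k=0}^\alpha\frac{F^{(k)}(-1)}{k!}(t+1)^k+\frac1{\alpha!}\int_{-1}^1F^{(\alpha+1)}(b)\,(t-b)_+^\alpha\,db .
\]
The polynomials $(t+j)^\alpha$, for $j=1,\dots,\alpha+1$, form a basis of the polynomials of degree at most $\alpha$, and they agree with $(t+j)_+^\alpha$ on $[-1,1]$. By homogeneity, $x\mapsto(w^\top x+b)_+^\alpha$ has variation norm at most $(1+b^2)^{\alpha/2}$. Since $|F^{(k)}|\leqslant\Omega^k$, the function $x\mapsto F(w^\top x)$ has variation norm at most $C(\alpha)(1+\Omega)^{\alpha+1}$, for some $C(\alpha)\geqslant1$. Taking $c_\alpha=1/C(\alpha)$ gives $\Kc\subset\F_1^1$. The same bound on the derivatives gives $\Kc\subset\M_{1,\alpha}$.

\section{Proof of Lemma~\ref{lem:poisson}}
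\label{app:poisson}

The map $\xi\mapsto z(\xi)$ is a homomorphism from $(\Lambda')^\ast$ onto $\zb_Q^d$ with kernel $\Lambda^\ast$. Its fiber above $z$ is thus a coset $\xi_z+\Lambda^\ast$. The Poisson summation formula gives
\begin{equation}
\label{eq:poisson}
\sum_{\xi\in\xi_z+\Lambda^\ast}e^{-\pi\|\xi\|_2^2/r^2}e^{2\pi\ii e^\top\xi}
=r^N\det(\Lambda)\sum_{w\in\Lambda}e^{-\pi r^2\|w-e\|_2^2}\,e^{2\pi\ii w^\top\xi_z}.
\end{equation}
The term $w=0$ of the last sum equals $\beta$, and all other terms have $\|w-e\|_2\geqslant\mu/2$. By comparing volumes, at most $(k+2)^N$ points of $\Lambda$ satisfy $k\mu/2\leqslant\|w-e\|_2<(k+1)\mu/2$. Since $r\mu\geqslant2\sqrt N$,
\[
\sum_{w\neq0}e^{-\pi r^2\|w-e\|_2^2}\leqslant\sum_{k\geqslant1}\big((k+2)e^{-\pi k^2}\big)^N\leqslant\Big(\sum_{k\geqslant1}(k+2)e^{-\pi k^2}\Big)^N\leqslant4^{-N}.
\]

Applying Eq.~(\ref{eq:poisson}) with $e$ replaced by zero shows that each $z$ has probability $Q^{-d}(1+O(4^{-N}))$. Dividing the two versions of Eq.~(\ref{eq:poisson}) gives
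\[
\E\big[e^{2\pi\ii e^\top\xi}\,\big|\,z(\xi)=z\big]=\beta+O(4^{-N}).
\]
By Eq.~(\ref{eq:char}), $t^\top\xi\equiv\omega_\ast^\top z(\xi)/Q+e^\top\xi$ modulo one. Hence
\[
\E[y\,|\,z(\xi)=z]=\beta\cos\big(2\pi(\omega_\ast-\omega_0)^\top z/Q\big)+O(4^{-N}).
\]
The law of a sign is determined by its mean, so the bound in total variation follows.

\end{document}
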